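# Shrinkage, Masking and the Optimal Dead Zone in High-Dimensional Vertex Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex discriminant analysis (VDA) is one of many methods that fit a linear classifier by minimizing a convex loss plus a penalty. Wu and Lange asked whether the resulting shrinkage is irrelevant to classification. We answer this question for the ridge penalty, $k\ge3$ classes of equal size, and far more predictors than cases. Unless the signal is very strong, every convex loss obeying a mild regularity condition reproduces Fisher's regularized discriminant rule, except that the factor $1/2$ in its intercepts is replaced by a number $\gamma$ determined by two curvatures. If $\gamma\ne1/2$, the classifier can miss $k-2$ of the $k$ classes on problems that nearest centroids solves perfectly. This happens for least squares, for hinge losses, and for multinomial logistic regression under every tuning. VDA with insensitivity radius $\varepsilon=1-1/k$ has $\gamma=1/2$ and attains the exact asymptotic minimax error. Shrinkage is irrelevant to VDA below an explicit threshold and causes masking above it. For very strong signals and $k\ge4$, no smooth loss is safe.

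## 1. Introduction

Statisticians have many convex losses to choose from in multicategory classification. Besides least squares and the multinomial likelihood, there are several hinge losses [Weston and Watkins (1999); Crammer and Singer (2001); Lee, Lin and Wahba (2004)], pairwise comparison losses [Zhang (2004)], and angle-based losses [Zhang and Liu (2014)]. The usual test of a loss is Fisher consistency, which presumes unlimited data, arbitrary decision functions, and no penalty. In genomic applications the decision functions are linear, a penalty is indispensable, and predictors far outnumber cases. Fisher consistency does not tell us which losses work there.

VDA [Lange and Wu (2008)] places the classes at the vertices of a regular simplex and charges nothing for a prediction within distance $\varepsilon$ of the correct vertex. Wu and Lange (2010) showed by example that these dead zones can prevent masking, the loss of a class lying between its neighbors [Hastie, Tibshirani and Friedman (2009), Section 4.2]. They cautioned that their theory does not exclude masking. They also asked for a justification of their belief that shrinkage has little effect on the classes VDA assigns. The two matters turn out to be governed by the same number.

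Earlier high-dimensional theory suggests that the choice of loss matters little when classes are balanced. For two classes, the known biases of support vector machines come from unequal class sizes or variances [Hall, Marron and Neeman (2005); Nakayama, Yata and Aoshima (2017)], and heavy shrinkage can even be optimal [Mignacco et al. (2020)]. For several classes and $p$ proportional to $n$, Thrampoulidis, Oymak and Soltanolkotabi (2020) analyze least squares and class averaging. Loureiro et al. (2021) treat general convex losses on Gaussian mixtures through matrix fixed point equations, which they solve numerically. The closest work with $p\gg n$ is that of Wang, Muthukumar and Thrampoulidis (2021). They give conditions under which unpenalized logistic, hinge and squared losses lead to the same classifier. Their mixture model has isotropic noise and no intercept, and their error bounds concern nearly orthogonal means of nearly equal length. The effect studied here disappears when the centered means have equal length.

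The contributions of the current paper are (a) an explicit common form for all regular ridge penalized classifiers, valid for anisotropic sub-Gaussian predictors and uniformly in the tuning constant, (b) a necessary and sufficient condition on a loss for consistency over all arrangements of the classes, (c) a proof that the standard losses violate this condition, (d) the threshold up to which shrinkage is irrelevant to VDA, (e) the exact minimax optimality of VDA with $\varepsilon=1-1/k$, and (f) a proof that our restriction on signal strength cannot be dropped.

Section 2 describes the classifiers and the sampling model. Section 3 states the common form and the consistency criterion, and Section 4 applies them to particular losses. Sections 5 and 6 treat minimax optimality and strong signals. Section 7 lists what remains open. All proofs appear in the Supplement.

## 2. Ridge penalized discrimination

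### 2.1. The classifiers

Fix $k\ge3$. Let $v_1,\dots,v_k$ be the vertices of a regular simplex on the unit sphere of $\mathbb R^{k-1}$, so that

$$\sum_jv_j=0,\qquad v_j^tv_l=-\frac1{k-1}\ \ (j\ne l),\qquad \sum_jv_jv_j^t=\frac k{k-1}I. \tag{2.1}$$

Every vector in $\mathbb R^{k-1}$ can be written as $k^{-1}\sum_jf_jv_j$. We call the $f_j$ its *scores*. They are unique up to a common constant, and the nearest vertex is the one with the largest score.

A loss is a collection of finite convex functions $\ell_1,\dots,\ell_k$ on $\mathbb R^{k-1}$. Given cases $x_i\in\mathbb R^p$ with labels $y_i$, we minimize

$$\frac1n\sum_{i=1}^n\ell_{y_i}(Ax_i+b)+\lambda\|A\|_F^2,\qquad\lambda>0, \tag{2.2}$$

and assign a new case $x$ to the vertex nearest $Ax+b$. VDA takes $\ell_j(z)=(\|z-v_j\|-\varepsilon)_+$ with $0<\varepsilon<1$. The *error rate* is the probability, given the training data, of misclassifying a new case from a uniformly chosen class.

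### 2.2. The sampling model

Each class supplies $m=n/k$ independent cases

$$x_i=\mu_{y_i}+\Sigma^{1/2}\xi_i,\qquad \sum_j\mu_j=0,\qquad\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_p).$$

The coordinates of $\xi_i$ are independent, with mean 0, variance 1 and uniformly bounded sub-Gaussian norms. Because (2.2) is equivariant under translations and rotations of the predictors, the model includes normal classes with any common covariance matrix. The dimension, means and covariance may change as $n\to\infty$.

For an integer $q\ge0$ put

$$\kappa=\sum_{l>q}\sigma_l,\qquad \Omega_\theta=[\operatorname{diag}(\sigma_1,\dots,\sigma_q,0,\dots,0)+\theta I]^{-1}.$$

We assume that $q$ can be chosen so that

- **(A1)** $q/n\to0$ and $n\sigma_{q+1}/\kappa\to0$;
- **(A2)** $\max_j\mu_j^t\Omega_{\kappa/n}\mu_j\to0$.

Condition (A1) permits $q$ factors of arbitrary strength on top of high-dimensional noise. This split of the spectrum, and the observation that the noise acts as an extra ridge penalty, come from work on regression [Bartlett et al. (2020); Kobak, Lomond and Sanchez (2020)].

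When $\Sigma=I$, the conditions say that $p/n\to\infty$ and $\|\mu_j\|^2=o(p/n)$. Section 5 shows that classification becomes possible at squared separations of order $\sqrt{p/n}$. Thus (A2) covers the critical scale and a wide range of easier problems.

### 2.3. The intercept factor of a loss

A training case pulls the fitted function toward its own vertex. As in other high-dimensional problems [El Karoui et al. (2013); Loureiro et al. (2021)], this effect replaces the loss by its Moreau envelope

$$M_j(u)=\min_z\Big\{\ell_j(z)+\frac{\|z-u\|^2}{2\tau}\Big\},\qquad \tau=\frac{\kappa}{2n\lambda}.$$

The minimizing $z$ is the proximal point of $u$. The envelope is convex and differentiable, and $g\in\partial\ell_j(z)$ if and only if $g=\nabla M_j(z+\tau g)$. Monotonicity of $\partial\ell_j$ therefore gives

$$[\nabla M_j(u)-\nabla M_j(u')]^t(u-u')\ge\tau\|\nabla M_j(u)-\nabla M_j(u')\|^2. \tag{2.3}$$

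Call the pair $(\ell,\tau)$ *regular* if, for all $j$,

$$-\nabla M_j(u)=av_j-[r\,v_jv_j^t+s(I-v_jv_j^t)]u+o(\|u\|) \tag{2.4}$$

with $a>0$ and $r+s>0$. Here $r$ is the curvature of the envelope at the origin in the direction of the vertex, and $s$ is its curvature in the perpendicular directions.

Regularity is a mild requirement. A loss is *symmetric* if it is unchanged when labels and vertices are permuted together. The permutations fixing $j$ act irreducibly on $v_j^\perp$, so a symmetric loss has the form (2.4) whenever $\nabla M_j$ is differentiable at 0. The condition $a>0$ says that the loss favors the correct vertex. The condition $r+s>0$ excludes an envelope with no curvature at the origin.

For a regular pair define

$$\gamma=\frac{r-s}{r+(k-2)s},\qquad h=\frac{r+(k-2)s}{k-1},\qquad\theta=\frac{2\lambda}{h}=\frac{\kappa}{n\tau h}.$$

We call $\gamma$ the *intercept factor*. It lies between $-1/(k-2)$ and 1, and it equals $1/2$ exactly when $r=ks$. By (2.3), $\tau h\le1$ and $\theta\ge\kappa/n$.

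It is convenient to rescale (2.4) as

$$\phi_j(w):=-a^{-1}\nabla M_j(aw/h)=v_j-H_jw+R_j(w),\qquad H_j=(1-\gamma)I+(k-1)\gamma\,v_jv_j^t. \tag{2.5}$$

By (2.1) the matrices $H_j$ average to $I$. A family of regular pairs is *uniformly regular* if $\|R_j(w)\|\le\omega(\|w\|)\|w\|$ throughout the family, for one bounded nondecreasing function $\omega$ with $\omega(0+)=0$. A single regular pair always qualifies, since $\nabla M_j$ is Lipschitz.

### 2.4. A toy example

Suppose the centered class means lie on a line at positions $t_j$, and a classifier gives the point $x$ the scores $t_jx-\gamma t_j^2$. The boundary between classes $j$ and $l$ falls at $\gamma(t_j+t_l)$. For $\gamma=1/2$ this is the midpoint.

With equally spaced means $(-1,0,1)$, the middle class receives the interval $|x|<\gamma$. Any $\gamma\in(0,1)$ classifies all three means correctly, while $\gamma\le0$ masks the middle class. Unequal spacing is more demanding. For means $(-3,-2,5)$, the first boundary falls at $-5\gamma$, and one class is lost when $\gamma<0.4$ or $\gamma>0.6$.

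## 3. The common form of ridge penalized classifiers

Write $\Omega=\Omega_\theta$, let $\bar x_j$ be the sample mean of class $j$, and put

$$S=\max_j\mu_j^t\Omega\mu_j,\qquad N^2=\max_j\mu_j^t\Omega\Sigma\Omega\mu_j+\frac1n\operatorname{tr}[(\Omega\Sigma)^2].$$

These quantities measure the signal and the noise in the scores $\bar x_j^t\Omega x$ of a new case.

**Theorem 1.** *Assume (A1) and (A2). For every member of a uniformly regular family, (2.2) has a minimizer, and every minimizer satisfies*

$$\frac ha(Ax+b)=\frac1k\sum_{j=1}^k\big[\bar x_j^t\Omega x-\gamma\,\mu_j^t\Omega\mu_j\big]v_j+\rho(x). \tag{3.1}$$

*The root mean square of $\rho(x)$ over a new case is at most $\delta_n(S+N)$, where $\delta_n\to0$ in probability and $\delta_n$ does not depend on the member of the family.*

For $\gamma=1/2$, the bracket in (3.1) is Fisher's discriminant score with a regularized inverse covariance matrix, in the spirit of Friedman (1989). The loss and the tuning constant influence the rule only through $\theta$ and $\gamma$. When $\Sigma=I$, only $\gamma$ matters. Because the bound is uniform, it also applies when the member of the family is selected by cross-validation.

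**Theorem 2.** *In the setting of Theorem 1, suppose that $N/S\to0$ uniformly over the family.*

(a) *If $\gamma=1/2$ throughout the family and $\min_{j\ne l}(\mu_j-\mu_l)^t\Omega(\mu_j-\mu_l)\ge\eta S$ for a fixed $\eta>0$, then the largest error rate in the family tends to 0 in probability.*

(b) *For each $\eta>0$ there are distinct numbers $t_1,\dots,t_k$, depending only on $\eta$ and $k$, with the following property. If $\mu_j=t_j\mu$ and $|\gamma-1/2|\ge\eta$ throughout the family, then the smallest error rate in the family is at least $(k-2)/k-o_P(1)$.*

A regular pair is therefore consistent for every fixed arrangement of the classes if and only if $r=ks$. When $\Sigma=I$ and $\mu_j=t_j\mu$, the hypotheses hold for

$$\frac p{\|\mu\|^4}\ll n\ll\frac p{\|\mu\|^2}. \tag{3.2}$$

Nearest centroids has vanishing error throughout this range. A loss with the wrong intercept factor needs at least of order $\|\mu\|^2$ times as many cases, and this multiple tends to infinity.

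## 4. Intercept factors of the standard losses

**Proposition 1.** *The regular pairs formed from the losses in Table 1 have the intercept factors shown. The following families are uniformly regular:*

- *VDA with fixed $\varepsilon$ and $\tau$ bounded away from $1-\varepsilon$;*
- *least squares and the multinomial logistic loss, with all $\tau>0$;*
- *the three named hinge losses, with all $\tau\ge2$.*

**Table 1.** Intercept factors. In the logistic row, $t>0$ solves $t(e^t+k-1)=\tau k^2/(k-1)$. In the last row, $r_0>0$ is the curvature of $\ell_j$ along $v_j$ at the proximal point of 0.

| Loss | Intercept factor $\gamma$ |
|---|---|
| VDA, $\tau>1-\varepsilon$ | $\varepsilon/[k-1-(k-2)\varepsilon]$ |
| VDA, $\tau<1-\varepsilon$ | $-1/(k-2)$ |
| Least squares | $0$ |
| Multinomial logistic | $(1-e^{-t})/[2+t+(k-2)e^{-t}]<1/4$ |
| Weston–Watkins, Crammer–Singer or Lee–Lin–Wahba hinge, $\tau\ge2$ | $0$ |
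| Any piecewise linear loss | $-1/(k-2)$, $0$ or $1$ |
| Angle-based, $\psi(v_j^tz)$ | $1$ |
| Pairwise, $\sum_{l\ne j}\psi[(v_j-v_l)^tz]$ with $\psi$ smooth and $\psi''>0$ | $1/(2+\tau r_0)$ |

By Theorem 2, there is a single arrangement of the classes on which multinomial logistic regression misses $k-2$ classes throughout the range (3.2), whatever the value of $\lambda$. No regular piecewise linear loss has $\gamma=1/2$, whether or not it is Fisher consistent. Smooth pairwise losses approach $1/2$ under overwhelming shrinkage $(\tau\to0)$ but never reach it. The only entry that can equal $1/2$ is the first, and it does so exactly when

$$\varepsilon=1-\frac1k.$$

We can now answer the question of Wu and Lange. Define the threshold

$$\lambda_c=\frac{\kappa}{2n(1-\varepsilon)}.$$

**Corollary 1.** *Assume (A1) and (A2), and fix $\varepsilon,\eta\in(0,1)$.*

(a) *For $0<\lambda\le(1-\eta)\lambda_c$, the quantities $h/a$, $\theta$ and $\gamma$ of VDA do not depend on $\lambda$. All of these fits agree up to the remainder in (3.1).*

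(b) *For $\lambda\ge(1+\eta)\lambda_c$, the intercept factor is $-1/(k-2)$. If $N/S\to0$ and $\mu_j=t_j\mu$ for any fixed distinct $t_j$, then all $k-2$ interior classes are masked.*

Wu and Lange use the radius $\sqrt{k/(2k-2)}$, at which the dead zones touch. Below the threshold, that radius gives $\gamma\approx0.76$, $0.60$ and $0.49$ for $k=3$, 4 and 5. It never gives exactly $1/2$, since $k^3\ne2(k-1)^3$. The dead zones of radius $1-1/k$ are disjoint for $k\le4$ and overlap for $k\ge5$.

## 5. Minimax optimality of VDA

The radius $1-1/k$ also achieves the best possible error at the critical scale. Fix $0<\Delta<D$ and integers $q_n\ge0$. Let $\mathcal P_n$ consist of all normal models with covariance $I+\Gamma\Gamma^t$ such that

$$\operatorname{rank}\Gamma\le q_n,\qquad\Gamma^t(\mu_j-\mu_l)=0,\qquad\Delta\le\frac{\|\mu_j-\mu_l\|^2}{\sqrt{p/m}}\le D\quad(j\ne l).$$

The means need not be centered. The unknown matrix $\Gamma$ represents nuisance factors of any strength.

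**Theorem 3.** *Suppose $p/n\to\infty$ and $q_np/n^2\to0$. The minimax expected error rate over $\mathcal P_n$, among all classifiers, converges to*

$$1-\int\Phi(z+\Delta/2)^{k-1}\,d\Phi(z), \tag{5.1}$$

*where $\Phi$ is the standard normal distribution function. VDA with $\varepsilon=1-1/k$ attains this limit for every choice of $0<\lambda\le(1-\eta)p/(2m)$, with $\eta\in(0,1)$ fixed.*

No fine tuning is involved, and the factors need not be estimated. Plain nearest centroids does not share this property. A factor of variance $\sigma$ adds noise of order $\sigma/\sqrt m$ to its scores, which overwhelms the signal once $\sigma\gg\sqrt p$.

## 6. Strong signals

One might hope that some loss remains correct at every signal strength. The next theorem rules this out for smooth envelopes, including those of VDA with $\tau\ne1-\varepsilon$. Condition (A2) therefore cannot be removed from Theorem 2(a).

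**Theorem 4.** *Let $k\ge4$, $\Sigma=I$, $q=0$ and $p/n\to\infty$. Fix a regular pair whose loss is symmetric and whose envelopes are three times continuously differentiable near 0. There are fixed distinct numbers $t_j$ such that, for the means $\mu_j=t_j\sqrt\theta\,u$ with $u$ a unit vector, the error rate is at least $1/k-o_P(1)$.*

The squared separations here have order $p/n$, just outside (A2). The construction uses two classes that are much closer to each other than to the rest.

## 7. Discussion

The intuition that shrinkage does not matter to VDA is correct under (A1) and (A2), up to the threshold $\lambda_c$. Below the threshold, the shrinkage that counts is imposed by the noise predictors and not by the user. That implicit shrinkage cannot be tuned away, and the curvature of the dead zones decides whether it is harmful. A ball has a curved boundary that can be adjusted to give $r=ks$. The flat faces and corners of a hinge loss cannot be so adjusted.

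Our results are asymptotic, and we have not examined their accuracy in small samples. They assume a fixed number of classes, equal class sizes and a common covariance. They exclude irregular pairs, such as VDA exactly at its threshold. They also concern only the ridge penalty. The lasso and Euclidean penalties of Wu and Lange select predictors using the labels, and whether some radius corrects the resulting intercepts remains open.

## Supplement: Proofs

### S.1. Probability estimates

A single prime denotes the first $q$ coordinates and a double prime the rest. For quantities indexed by cases, write $\langle f\rangle=n^{-1}\sum_if_i$ and $\|f\|_n=\langle\|f\|^2\rangle^{1/2}$. In such expressions $v,\mu,H,\phi$ and $R$ carry the subscript $y_i$. The symbols $O$ and $o$ hold in probability, uniformly over the family, and $C$ denotes a constant.

Let $K$ be the $n\times n$ Gram matrix of the $x_i''$, and put

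$$Q=\frac{K-\kappa I}{n\theta},\qquad (Qf)_i=\sum_{i'}Q_{ii'}f_{i'}.$$

**Lemma 1.** *Under (A1) and (A2), the following hold uniformly in $\theta\ge\kappa/n$.*

(a) *In operator norm, $\|K-\kappa I\|=o(\kappa)$.*

(b) *Within each class, the average of $\xi_i'$ is $o(1)$, and the average of $\xi_i'\xi_i'^t$ is $I+o(1)$ in operator norm.*

(c) *Simultaneously for all sets $J$ of cases, $\|n^{-1}\sum_{i\in J}\xi_i'\xi_i'^t\|\le C(|J|/n)^{1/2}+o(1)$.*

(d) *$\|\Sigma^{1/2}\Omega\bar x_j\|=O(N)$, and the primed and double primed parts of $(\bar x_j-\mu_j)^t\Omega\mu_l$ are each $o(N)$.*

(e) *$\|Qv\|_n=O(S+N)$. Within class $j$, the average of $(Qv)_i\xi_i'^t$ has Frobenius norm $o(S+N)$, and the average of $(Qv)_i$ is $(k\theta)^{-1}\sum_l(\mu_l''^t\mu_j'')v_l+o(N)$.*

*Proof.* (a) Let $Z$ have rows $z_i=x_i''-\mu_{y_i}''$. For a unit vector $u\in\mathbb R^n$,

$$u^tZZ^tu=\sum_{l>q}\sigma_l\Big(\sum_iu_i\xi_{il}\Big)^2$$

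is a weighted sum of independent subexponential variables of mean 1. Bernstein's inequality and a $1/4$-net of the sphere give

$$\|ZZ^t-\kappa I\|=O(\sqrt{n\kappa\sigma_{q+1}}+n\sigma_{q+1})=o(\kappa).$$

By (A2), the matrix with rows $\mu_{y_i}''$ has squared norm $o(\kappa)$. Expanding $K$ proves (a).

(b) The squared norm of the average has mean $q/m$. The second-moment matrix of $m$ independent isotropic sub-Gaussian vectors in $\mathbb R^q$ is within $O(\sqrt{q/m})$ of $I$ when $q\le m$ [Vershynin (2018), Theorem 4.6.1].

(c) A $|J|\times q$ matrix of independent centered sub-Gaussian entries has norm at most $C(\sqrt{|J|}+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ [Vershynin (2018), Theorem 4.4.5]. Take $t^2=|J|\log(en/|J|)+2\log n$, sum over $J$, and use $x\log(e/x)\le C\sqrt x$ on $(0,1]$.

(d) Each double primed quantity in (d) and (e) is $1/\theta$ times a variable free of $\theta$. Second-moment bounds for these quantities are therefore automatically uniform in $\theta$.

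We have $\|\Sigma^{1/2}\Omega\bar x_j\|\le N+\|\Sigma\Omega\bar\xi_j\|$. The double primed part of $\|\Sigma\Omega\bar\xi_j\|^2$ has mean at most $kN^2$. The primed part is $\sum_{l\le q}[\sigma_l/(\sigma_l+\theta)]^2\bar\xi_{jl}^2$. Its weights decrease in $l$, so summation by parts bounds it by

$$kN^2\max_{1\le l\le q}\frac1l\sum_{l'\le l}m\bar\xi_{jl'}^2.$$

The variables $m\bar\xi_{jl}^2$ are independent with mean 1 and bounded variance. The maximum is thus $O(1)$ by the Hájek–Rényi inequality. For the second assertion, the primed part is at most $N\|\bar\xi_j'\|$, and the double primed part has mean 0 and variance at most $N^2/m$.

(e) Expand $x_i''=\mu_{y_i}''+z_i$ in $(Qv)_i$. Products of two means contribute at most $S$. Mixed products have second moment $O(N^2)$. So does the remaining term

$$\frac1{n\theta}\Big[\sum_{i'\ne i}(z_{i'}^tz_i)v_{y_{i'}}+(\|z_i\|^2-\kappa)v_{y_i}\Big].$$

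This proves the first assertion. Since $Qv$ is independent of the $\xi_i'$, the class average of $(Qv)_i\xi_i'^t$ has conditional second moment at most $(kq/m)\|Qv\|_n^2$. This proves the second. Finally, the class average of $(Qv)_i$ equals

$$\frac1{k\theta}\sum_l\Big[\bar x_l''^t\bar x_j''-1_{\{l=j\}}\frac\kappa m\Big]v_l.$$

The bracket has mean $\mu_l''^t\mu_j''$ and variance $O(\theta^2N^2/n)$. ∎

We need one consequence for the remainder in (2.5). If $\|w\|_n\le t\le1$, then

$$\|\langle R(w)\xi'^t\rangle\|_F+\langle\|R(w)\|\rangle\le[\chi(t)+o(1)]\|w\|_n,\qquad\chi(t)=C[\omega(\sqrt t)+t^{1/4}]. \tag{S.1}$$

Indeed, the set $J=\{i:\|w_i\|>\sqrt t\}$ has at most $nt$ members. Off $J$, use $\|R(w_i)\|\le\omega(\sqrt t)\|w_i\|$ and Lemma 1(b). On $J$, use the boundedness of $\omega$, the Cauchy–Schwarz inequality and Lemma 1(c).

### S.2. Proof of Theorem 1

**Stationarity.** By (2.4), the convex function $\sum_jM_j$ has a strict minimum at 0. Hence $\sum_j\ell_j\ge\sum_jM_j$ is coercive. The objective (2.2) then has no direction of recession and attains its minimum.

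At a minimizer there are vectors $\beta_i$ with

$$-a\beta_i\in\partial\ell_{y_i}(Ax_i+b),\qquad 2\lambda A=a\langle\beta x^t\rangle,\qquad\langle\beta\rangle=0.$$

Put $B=hA/a$, $c=hb/a$ and $w_i=Bx_i+c-\tau h\beta_i$. The subgradient condition becomes $\beta_i=\phi_{y_i}(w_i)$. Since $\theta B=\langle\beta x^t\rangle$ and $\tau h=\kappa/(n\theta)$, we obtain

$$\beta_i=\phi_{y_i}(w_i),\qquad w_i=B'x_i'+c+d_i,\qquad\theta B'=\langle\beta x'^t\rangle,\qquad\langle\beta\rangle=0, \tag{S.2}$$

with $d=Q\beta$.

**Localization.** First regard $d$ as a given array with $\|d\|_n=o(1)$. Then (S.2) is the stationarity condition of a differentiable convex function of $(B',c)$. Put $G=B'\Sigma'^{1/2}$ and define a norm $T$ by

$$T^2=\|G\|_F^2+\theta\|B'\|_F^2+\|c\|^2.$$

Note that $\|B'\mu_j'\|\le T\sqrt S$ and that $S\to0$ by (A2). On the sphere $T=t$, with $t$ small and fixed, we therefore have $u_i:=B'x_i'+c=G\xi_i'+c+o(1)$. Lemma 1(b) gives

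$$\langle v^tu\rangle=o(1),\qquad\langle u^tHu\rangle=\|G\|_F^2+\|c\|^2+o(1).$$

By (2.5) and (S.1), the derivative of the convex function in the direction $(B',c)$ is

$$\theta\|B'\|_F^2-\langle\phi(u+d)^tu\rangle\ge t^2-C\chi(2t)t^2-o(1).$$

This is positive on the whole sphere with probability tending to 1. By convexity, (S.2) has a solution and all its solutions lie inside the sphere. Since $t$ is arbitrarily small, all solutions satisfy $T=o(1)$ and $\|w\|_n=o(1)$.

We must check that the actual array $d=Q\beta$ is small. Let stars denote a solution of (S.2) with $d=0$. Then $\|\beta^*\|_n=O(1)$ by the preceding paragraph. Inequality (2.3) and equations (S.2) give

$$\tau h\|\beta-\beta^*\|_n^2\le-\langle(\beta-\beta^*)^t(w-w^*)\rangle=-\theta\|B'-B'^*\|_F^2-\langle(\beta-\beta^*)^tQ\beta\rangle.$$

Lemma 1(a) says that $\|Q\|=o(\tau h)$. Hence $\|\beta-\beta^*\|_n=o(\|\beta\|_n)$, so $\|\beta\|_n=O(1)$ and $\|Q\beta\|_n=o(1)$. It follows that

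$$W:=\|G\|_F+\max_j\|B'\mu_j'\|+\|c\|+\|Q\beta\|_n=o(1).$$

Moreover,

$$\|w\|_n=O(W),\qquad\|\beta-v\|_n=O(W),\qquad\|Q\beta-Qv\|_n=o(W). \tag{S.3}$$

**Slopes.** Put $e=S+N$ and $B_0=k^{-1}\sum_jv_j\bar x_j^t\Omega$. Insert

$$w_i=G\xi_i'+B'\mu_{y_i}'+c+(Q\beta)_i$$

into $\beta-v=-Hw+R(w)$. Lemma 1(b) and (e), together with (S.1) and (S.3), give

$$\langle(\beta-v)\xi'^t\rangle=-G+P,\qquad\|P\|_F=o(W+e).$$

The third equation of (S.2) now rearranges to

$$B'-B_0'=\big[\langle(\beta-v)\mu'^t\rangle+P\Sigma'^{1/2}\big](\Sigma'+\theta I)^{-1}.$$

For the remaining coordinates,

$$\|B''-B_0''\|_F=\theta^{-1}\|\langle(\beta-v)x''^t\rangle\|_F\le\theta^{-1}\|\beta-v\|_n(\|K\|/n)^{1/2}=O(W\theta^{-1/2}).$$

Now use the bounds $\|\Sigma'^{1/2}(\Sigma'+\theta I)^{-1}\mu_j'\|^2\le S$, $\|\mu_j''\|^2\le\theta S$ and $\sigma_{q+1}=o(\theta)$. They yield, for the primed and double primed parts separately,

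$$\|(B-B_0)\Sigma^{1/2}\|_F+\max_j\|(B-B_0)\mu_j\|=o(W+e). \tag{S.4}$$

**Intercept.** Let $g_j=k^{-1}\sum_l(\mu_l^t\Omega\mu_j)v_l$. By (S.3), (S.4) and Lemma 1(b), (d) and (e), the average of $w_i$ in class $j$ is $g_j+c+o(W+e)$. The equation $\langle\beta\rangle=0$ and (S.1) give $\langle Hw\rangle=o(W)$. Therefore

$$c=-\frac1k\sum_jH_jg_j+o(W+e).$$

Since the means are centered, $\sum_jg_j=0$ and $v_j^tg_j=\mu_j^t\Omega\mu_j/(k-1)$. The formula for $H_j$ in (2.5) yields

$$c=-\frac\gamma k\sum_j(\mu_j^t\Omega\mu_j)v_j+o(W+e). \tag{S.5}$$

**Conclusion.** Lemma 1(d) and (e) and equations (S.3)–(S.5) bound each of the four terms of $W$ by $O(e)+o(W)$. Thus $W=O(e)$. The errors in (S.4) and (S.5) are consequently $o(e)$, and their sum bounds the root mean square of $\rho$. ∎

### S.3. Proof of Theorem 2

By Theorem 1 and Lemma 1(d), a new case from class $l$ has scores

$$\mu_j^t\Omega\mu_l-\gamma\,\mu_j^t\Omega\mu_j,\qquad j=1,\dots,k, \tag{S.6}$$

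up to errors of root mean square $o(S)$. By Markov's inequality, any gap of order $S$ in (S.6) is preserved for all but a vanishing fraction of new cases.

If $\gamma=1/2$, score $l$ exceeds score $j$ by $(\mu_j-\mu_l)^t\Omega(\mu_j-\mu_l)/2\ge\eta S/2$. This proves (a).

For (b), choose $t_1<\dots<t_{k-1}$ in $[1,1+\eta/2]$ and let $t_k=-\sum_{j<k}t_j$. For $j,j',l<k$, scores $j$ and $j'$ in (S.6) differ by

$$(t_j-t_{j'})[t_l-\gamma(t_j+t_{j'})]\,\mu^t\Omega\mu.$$

Since $|\gamma|\le1$, the bracket is within $3\eta/2$ of $1-2\gamma$. It therefore has the sign of $1-2\gamma$ and absolute value at least $\eta/2$. If $\gamma<1/2$, class $k-1$ beats each of classes $1,\dots,k-2$ at that class's own mean. If $\gamma>1/2$, class 1 does the same to classes $2,\dots,k-1$. In both cases the gaps have order $S$. ∎

### S.4. Proofs of Proposition 1 and Corollary 1

**VDA.** Let $d(u)=(\|u-v_j\|-\varepsilon)_+$. The envelope equals $d^2/(2\tau)$ where $d\le\tau$ and $d-\tau/2$ elsewhere. At the origin, $d=1-\varepsilon$, $\nabla d=-v_j$ and $\nabla^2d=I-v_jv_j^t$. Hence

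$$(a,r,s)=\begin{cases}(1-\varepsilon,\,1,\,1-\varepsilon)/\tau,&\tau>1-\varepsilon,\\(1,\,0,\,1),&\tau<1-\varepsilon.\end{cases}$$

If $\tau$ stays away from $1-\varepsilon$, then on either side $\phi_j$ agrees with one smooth function on a fixed neighborhood of 0. Also $\|\phi_j(w)\|\le C(1+\|w\|)$ everywhere. This gives uniform regularity.

Corollary 1(a) follows from the first line of the display and Theorem 1. In part (b), $\gamma<0$, so the scores (S.6) are a strictly convex function of $t_j$. An extreme class therefore beats every interior class by a gap of order $S$.

**Least squares and angle-based losses.** The envelope of $\|z-v_j\|^2$ is a multiple of $\|u-v_j\|^2$, so $r=s$ and $R_j=0$. The envelope of $\psi(v_j^tz)$ depends only on $v_j^tu$, so $s=0$.

**Pairwise losses.** If a smooth loss has a positive definite Hessian at the proximal point, then

$$\nabla^2M_j=[(\nabla^2\ell_j)^{-1}+\tau I]^{-1}. \tag{S.7}$$

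By symmetry, the proximal point of 0 is a multiple of $v_j$. There the Hessian of a pairwise loss is proportional to $kv_jv_j^t+\frac k{k-1}I$. Its two curvatures satisfy $r_0=ks_0$, and (S.7) gives $\gamma=1/(2+\tau r_0)$.

**Logistic loss.** Let $\ell_j(z)=\log\sum_l\exp(v_l^tz)-v_j^tz$, and let $\pi_l$ denote the fitted probabilities. Then

$$-\nabla\ell_j=\sum_{l\ne j}\pi_l(v_j-v_l),\qquad\nabla^2\ell_j=\sum_{l<l'}\pi_l\pi_{l'}(v_l-v_{l'})(v_l-v_{l'})^t. \tag{S.8}$$

At the proximal point $z$ of 0, put $t=(v_j-v_l)^tz$ for $l\ne j$. Then $\pi_l=1/(e^t+k-1)$, $a=k\pi_l$ and $z=\tau av_j$, which gives the equation for $t$ in Table 1. The curvatures of $\ell_j$ there are $s_0=t/(k\tau)$ and $r_0=k\pi_js_0$. By (S.7),

$$\frac rs=\frac{k+t}{1+(k-1)e^{-t}+t}.$$

The stated value of $\gamma$ follows. It is below $1/4$ because $2-t\le e^{1-t}<4e^{-t}$.

For uniformity, note that $\|\nabla^2M_j\|\le\min(1,1/\tau)$ everywhere. The equation for $t$ shows that $1/h\le1/s=\tau(1+k/t)\le C\max(1,\tau)$. Thus $\phi_j$ has a Lipschitz constant free of $\tau$.

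The vectors $v_j-v_l$, $l\ne j$, form a basis. The first formula in (S.8) therefore shows that moving from 0 to $w$ multiplies each $\pi_l$, $l\ne j$, at the proximal point by $1+O(\|w\|)$. The same holds for $\pi_j$, which starts above $1/k$. By (S.8) and (S.7), $\nabla^2M_j$ changes by a factor $1+O(\|w\|)$ in the positive semidefinite order. Hence $\|R_j(w)\|\le C\min(\|w\|^2,\|w\|)$ for all $\tau$.

**Piecewise linear losses.** Write $\ell_j$ as a maximum of finitely many affine functions. Consider the points $u$ whose proximal points share one set of active functions. For these $u$, the proximal point minimizes a linear function plus $\|z-u\|^2/(2\tau)$ over a fixed affine subspace. The proximal map thus has finitely many affine pieces, each with an orthogonal projection as its linear part. If it is differentiable at 0, its derivative is one of these projections. Since $\tau\nabla M_j(u)$ is $u$ minus the proximal point, $r,s\in\{0,1/\tau\}$. This leaves the three listed values of $\gamma$.

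The named hinge losses are, in order,

$$\sum_{l\ne j}[1-(v_j-v_l)^tz]_+,\qquad\max_{l\ne j}[1-(v_j-v_l)^tz]_+,\qquad\sum_{l\ne j}\Big[v_l^tz+\frac1{k-1}\Big]_+.$$

All their kinks meet at $z_0=(1-1/k)v_j$ in the first two cases and at $z_0=v_j$ in the third. The identities $kv_j=\sum_{l\ne j}(v_j-v_l)$ and $v_j=-\sum_{l\ne j}v_l$ show that 0 is interior to $z_0+2\partial\ell_j(z_0)$. The sets $z_0+\tau\partial\ell_j(z_0)$ increase with $\tau$ because $0\in\partial\ell_j(z_0)$. Hence $M_j(u)=\|u-z_0\|^2/(2\tau)$ on a fixed neighborhood of 0 for all $\tau\ge2$. Thus $r=s=1/\tau$, the remainder $R_j$ vanishes near 0, and $\phi_j$ is 1-Lipschitz. ∎

### S.5. Proof of Theorem 3

**Upper bound.** Take any sequence of models in $\mathcal P_n$. Center the means, diagonalize the covariance, and let $q=\operatorname{rank}\Gamma$. Then $\kappa=p-q$, $\mu_j'=0$, and (A1) and (A2) hold. Proposition 1 gives $\gamma=1/2$ and $\theta=\kappa/(2m)$. Put $\nu=\sqrt{p/m}$. We have $\theta S=O(\nu)$ and

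$$\theta^2N^2\le\max_j\|\mu_j\|^2+\frac pn+\frac{\theta^2q}n,\qquad\frac{\theta^2q}n=o(\nu^2).$$

After multiplication by $\theta/\nu$, the remainder in (3.1) is therefore negligible. So is the contribution of the first $q$ coordinates to the scores, whose second moment is at most $\theta^2q/(m\nu^2)$.

For a new case from class $l$, what remains is

$$\nu^{-1}\big[\bar x_j''^t\mu_l''-\tfrac12\|\mu_j\|^2+\bar x_j''^t\xi''\big].$$

Here $\bar x_j''^t\mu_l''=\mu_j^t\mu_l+o(\nu)$. Given the training data, the terms $\nu^{-1}\bar x_j''^t\xi''$ are jointly normal with covariance $I+o(1)$. Up to a common constant and negligible errors, the scores are thus

$$Z_j-\frac{\|\mu_j-\mu_l\|^2}{2\nu},$$

with $Z_j$ independent standard normal. The limiting probability of a correct assignment is at least $\Pr(Z_j<Z_l+\Delta/2\text{ for all }j\ne l)$. This gives the upper bound (5.1).

**Lower bound.** We use the normal prior employed by Thrampoulidis, Oymak and Soltanolkotabi (2020) for $p$ proportional to $n$. Set $\Gamma=0$, fix $\Delta'\in(\Delta,D)$, and draw the $\mu_j$ independently from $N(0,\varsigma^2I)$, where $2p\varsigma^2=\Delta'\nu$. The resulting model lies in $\mathcal P_n$ with probability tending to 1.

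The predictive distribution of class $j$ is $N(\alpha\bar x_j,(1+\alpha/m)I)$, where $\alpha=m\varsigma^2/(1+m\varsigma^2)$. Hence the Bayes rule maximizes $\bar x_j^tx-\alpha\|\bar x_j\|^2/2$. Since $m\varsigma^2\to0$, variance calculations give

$$\|\bar x_j\|^2-\|\bar x_l\|^2=o(\nu),\qquad\bar x_j^t\mu_l=\tfrac12\Delta'\nu1_{\{j=l\}}+o(\nu),\qquad\bar x_j^t\bar x_l=\nu^2[1_{\{j=l\}}+o(1)].$$

The Bayes risk therefore tends to (5.1) with $\Delta'$ in place of $\Delta$. It bounds the minimax risk from below up to $o(1)$. Let $\Delta'\downarrow\Delta$. ∎

### S.6. Proof of Theorem 4

**Reduction to $k$ points.** For $t\in\mathbb R^k$ with $\sum_jt_j=0$, consider the system

$$\beta_j^*=\phi_j(w_j^*),\qquad w_j^*=t_jL+c^*,\qquad L=\frac1k\sum_lt_l\beta_l^*,\qquad\sum_j\beta_j^*=0. \tag{S.9}$$

After $L$ is eliminated, the system depends on $t$ only through the matrix $(t_jt_l)$. Since the $H_j$ average to $I$, the implicit function theorem gives a locally unique solution that is twice continuously differentiable in this matrix near 0.

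Fix a small $t$ and let $\mu_j=t_j\sqrt\theta\,u$. Then $(Q\beta)_i=t_{y_i}\langle t\beta\rangle+(Q_0\beta)_i$ with $\|Q_0\|=o(1)$. Indeed, the pure noise term is handled as in Lemma 1(a), and the mixed terms are $O(\theta^{-1/2})$. Comparing (S.2) with (S.9) through (2.3) gives

$$\tau h\|\beta-\beta^*\|_n^2\le\|\beta-\beta^*\|_n\|Q_0\beta\|_n.$$

Thus $\|\beta-\beta^*\|_n\to0$.

The equation $\langle\beta\rangle=0$ now gives $\sum_j\phi_j(w_j^*+c-c^*)\to0$. The left side is the gradient of a concave function of $c$ whose Hessian at $c^*$ is negative definite. Hence $c\to c^*$. Also $B\mu_j\to t_jL$ and $\|B\|_F=O(\theta^{-1/2})\to0$. A new case from class $j$ therefore has $Bx+c\to w_j^*$. It suffices to find small distinct $t_j$ for which some class $j$ is strictly beaten at $w_j^*$.

**Expansion.** Let $\nu_2$ and $\nu_3$ be the averages of $t_j^2$ and $t_j^3$. Let $L_l$ and $c_l$ be the scores of $L$ and $c^*$, each normalized to sum to 0. A vector $w$ with centered scores $f_l$ has $H_jw=(1-\gamma)w+\gamma f_jv_j$. Thus (S.9) gives, up to constants free of $l$,

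$$L_l=t_l-(1-\gamma)\nu_2L_l-\gamma t_l(t_lL_l+c_l)+O(\|t\|^5),\qquad c_l=-\gamma t_lL_l+U_l,$$

where the $U_l=O(\|t\|^4)$ are the scores of $k^{-1}\sum_jR_j(w_j^*)$.

To leading order, $w_j^*$ has scores $t_lt_j-\gamma t_l^2$. If $\gamma\ne1/2$, a small multiple of the arrangement in Section S.3 finishes the proof. Suppose then that $\gamma=1/2$. Substitution gives

$$L_l=t_l+g(t_l)+O(\|t\|^5),\qquad g(z)=-\tfrac14(z^3+3\nu_2z-\nu_3).$$

By symmetry, the quadratic part of $R_j(w)$ is the gradient of a symmetric cubic form in the variables $D_l=(v_j-v_l)^tw$, $l\ne j$. This form is a linear combination of

$$\sum_lD_l^3,\qquad\Big(\sum_lD_l\Big)^3,\qquad\Big(\sum_lD_l\Big)\Big(\sum_lD_l^2\Big).$$

At $w_j^*$, the variable $D_l$ is proportional to $(t_j-t_l)^2$ to leading order. Write the gradient as $\sum_lf_{jl}(v_j-v_l)$, with $f_{jl}$ the partial derivative in $D_l$. Its sum over $j$ has $j$th score proportional to $\sum_l(f_{jl}-f_{lj})$.

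For the first form this score vanishes. For the second it is a multiple of $(t_j^2+\nu_2)^2$ plus a constant. For the third it is, up to a constant, a multiple of

$$(t_j^4+6\nu_2t_j^2-4\nu_3t_j)+2(t_j^2+\nu_2)^2-2(2\nu_2t_j^2-2\nu_3t_j),$$

which is $3(t_j^2+\nu_2)^2$ plus a constant. Hence there is a number $C_0$, depending only on the pair, such that the $l$th score of $w_j^*$ is $F(t_l,t_j)+o(\|t\|^4)$, where

$$F(z,x)=[z+g(z)](x-z/2)+C_0(z^2+\nu_2)^2.$$

Differentiation gives

$$\partial_zF(x,x)=-\tfrac18(2x^3+\nu_3)+4C_0x(x^2+\nu_2).$$

**Choice of the arrangement.** For $t=(1,1,-1+y,-1-y,0,\dots,0)$,

$$\partial_zF(1,1)=-\frac14+\frac{3y^2}{4k}+4C_0\Big(1+\frac{4+2y^2}k\Big).$$

The constant term can vanish only if $C_0>0$, and the coefficient of $y^2$ only if $C_0<0$. We may therefore fix $y$ so that the expression has a nonzero value $\Lambda$.

Now take $t=\zeta(1+\delta,1-\delta,-1+y,-1-y,0,\dots,0)$. Consider score 1 minus score 2, evaluated at $w_1^*$ and at $w_2^*$. By symmetry both differences vanish at $\delta=0$. Since the solution is twice continuously differentiable in $(t_jt_l)$, both have derivative $2\Lambda\zeta^4+o(\zeta^4)$ with respect to $\delta$ there.

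Fix a small $\zeta>0$ and then a small $\delta>0$. The two differences have the same strict sign, so one of classes 1 and 2 is beaten at its own mean. The strict inequality survives a small centered perturbation that makes all the $t_j$ distinct. ∎
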